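# Graphical Derivatives Characterize Convexity in Asplund Spaces but Not in Spaces Containing $\ell^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weakly convex function on $\mathbb R^n$ is convex exactly when its second subderivatives are nonnegative, and exactly when its subgradient graphical derivatives are positive semidefinite. We ask in which Banach spaces these two tests remain valid for extended-real-valued functions, with all limits taken in norm. The first test is valid in every Banach space. The second is valid in every Asplund space and fails in every space containing $\ell^1$. Among Banach lattices it therefore characterizes the Asplund property. The failure comes from a bounded, Lipschitz, weakly convex function on $\ell^1$ whose subgradient graphical derivative is empty at every point in every nonzero direction.

**Key words.** Convexity, weakly convex functions, graphical derivatives, second subderivatives, Asplund spaces

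**Mathematics Subject Classification (2020).** 49J52, 49J53, 46B22, 26B25

## 1. Introduction

A twice differentiable function is convex precisely when its Hessians are positive semidefinite. For nonsmooth functions the Hessian must be replaced by a generalized second-order derivative. In infinite dimensions a further difficulty arises. Bounded difference quotients need not have cluster points, so a generalized derivative may be empty, and a sign condition on it may say nothing.

Tests based on second-order subdifferentials were developed in [2, 4] and, in Hilbert spaces, in [5]. Phat [15] recently showed that the convexity of a weakly convex function on $\mathbb R^n$ is also characterized by its second subderivatives and by its subgradient graphical derivatives. Further finite-dimensional criteria are due to Phat and Rockafellar [16]. The proof in [15] applies the Rademacher theorem to the gradient of the Moreau envelope, whose Lipschitz continuity depends on the inner product.

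Existence theorems for second derivatives in infinite dimensions also depend on the space. Kato [11] obtained generalized second derivatives of convex functions on a dense set in separable Hilbert spaces; see [1, 8] for the related theory in Banach spaces. Wang [19] proved that every continuous convex function on a separable Banach space has a point of second-order Gâteaux differentiability if and only if the space has martingale type 2. This excludes $c_0$ and $\ell^p$ for $p<2$.

These results lead to a question that, as far as we know, has not been considered: *in which Banach spaces do the two tests introduced in [15] characterize convexity?* We prove the following for proper, lower semicontinuous, weakly convex functions.

- The second subderivative test is valid in every Banach space (Theorem 3.4).
- The graphical derivative test is valid in every Asplund space (Theorem 3.6). No separability, reflexivity, continuity or compactness is assumed.
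- The graphical derivative test fails in every space containing $\ell^1$ (Theorem 4.2 and Corollary 4.3).

This answers the question completely for Banach lattices (Corollary 4.4). The only case left undecided is the graphical derivative test in non-Asplund spaces that do not contain $\ell^1$.

Section 2 collects the background. Section 3 contains the positive results, and Section 4 constructs the counterexample. Section 5 gives examples that delimit the positive results, and Section 6 concludes.

## 2. Preliminaries from Variational Analysis

Let $X$ be a real Banach space, and give $X\times X^*$ the maximum norm. The space $X$ is *Asplund* if each of its separable subspaces has a separable dual. Reflexive spaces and $c_0$ are examples.

For $\kappa\in\mathbb R$, a function $\varphi:X\to\overline{\mathbb R}:=(-\infty,\infty]$ is *$\kappa$-convex* if
$$\varphi((1-\lambda)x+\lambda y)\le(1-\lambda)\varphi(x)+\lambda\varphi(y)-\tfrac\kappa2\lambda(1-\lambda)\|x-y\|^2$$
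for all $x,y\in X$ and $\lambda\in(0,1)$. It is *weakly convex* if it is $\kappa$-convex for some $\kappa$.

Let $\varphi$ be proper, lower semicontinuous (l.s.c.) and $\kappa$-convex. Its Fréchet subdifferential $\widehat\partial\varphi$ and its Clarke subdifferential coincide [10, 14], and on Asplund spaces they equal the limiting subdifferential. We write $\partial\varphi$ for all of them. Moreover, $v\in\partial\varphi(x)$ if and only if
$$\varphi(y)\ge\varphi(x)+\langle v,y-x\rangle+\tfrac\kappa2\|y-x\|^2\quad\text{for all }y\in X.\tag{2.1}$$
The graph $\mathcal G:=\operatorname{gph}\partial\varphi$ is nonempty. By (2.1), it is norm closed and $(x,v)\mapsto\varphi(x)$ is continuous on it.

For $p=(x,v)\in\mathcal G$ and $t>0$, put
$$h_{p,t}(w):=t^{-2}\big[\varphi(x+tw)-\varphi(x)-t\langle v,w\rangle\big].$$
This function is $\kappa$-convex, and $z\in\partial h_{p,t}(w)$ if and only if $p+t(w,z)\in\mathcal G$. As in [18], the *second subderivative* and the *subgradient graphical derivative* are
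$$d^2\varphi(p)(w):=\liminf_{t\downarrow0,\ w'\to w}2h_{p,t}(w'),$$
$$(D\partial\varphi)(p)(w):=\{z\mid\exists\,t_k\downarrow0,\ (w_k,z_k)\to(w,z)\text{ with }p+t_k(w_k,z_k)\in\mathcal G\}.$$
All limits here are norm limits.

We use three standard tools.

**(E)** *Ekeland's principle* [9]. Let $E$ be l.s.c. and bounded below on a complete metric space, with $E(a)<\infty$. Then some $\bar a$ satisfies $E(\bar a)+\operatorname{dist}(a,\bar a)\le E(a)$ and minimizes $E+\operatorname{dist}(\cdot,\bar a)$.

**(S)** *Sum rule* [6]. Let $\psi$ be l.s.c. and weakly convex, and let $P$ be convex and continuous. If $\psi+P$ has a finite minimum at $w$, then $0\in\partial\psi(w)+\partial P(w)$.

**(F)** *Fuzzy calculus* [13, Theorem 2.33 and Corollary 2.29]. Let $X$ be Asplund and $\psi$ be l.s.c. If $\psi+P$ has a finite local minimum at $w$ and $P$ is $L$-Lipschitz, then for each $\varepsilon>0$ there are $w'$ and $z'\in\widehat\partial\psi(w')$ with $\|w'-w\|\le\varepsilon$ and $\|z'\|\le L+\varepsilon$. Also, each $w\in\operatorname{dom}\psi$ is a limit of points $w_k$ with $\psi(w_k)\to\psi(w)$ and $\widehat\partial\psi(w_k)\ne\emptyset$.

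## 3. Characterizations of Convex Functions on Banach and Asplund Spaces

Throughout this section, $\varphi:X\to\overline{\mathbb R}$ is proper, l.s.c. and $(-2r)$-convex for some $r\ge0$. In particular, $h_{p,t}\ge-r\|\cdot\|^2$. The first auxiliary result replaces the proximal mapping.

**Lemma 3.1.** *Let $p\in\mathcal G$, $t>0$, $u\in X$ and $K\ge4r+1$. Then there are $w\in X$ and $z\in\partial h_{p,t}(w)$ such that, with $d:=\|w-u\|$,*
$$h_{p,t}(w)+Kd^2\le\inf\big(h_{p,t}+K\|\cdot-u\|^2\big)+1,\qquad\|z\|\le2Kd+1,\tag{3.1}$$
$$\langle z,w'-w\rangle\ge Kd^2-K\|w'-u\|^2-K^{-1}\|w'-w\|\quad\text{for all }w'\in X.\tag{3.2}$$
*The quantities $w$, $z$ and $h_{p,t}(w)$ are bounded independently of $t$.*

**Proof.** The function $h_{p,t}+K\|\cdot-u\|^2$ is bounded below. Apply (E) with the metric $K^{-1}\|\cdot\|$, and then (S). The last assertion follows from (3.1), since $h_{p,t}(0)=0$ and $h_{p,t}\ge-r\|\cdot\|^2$. ∎

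We next pass from an upper bound at one scale to upper bounds at all small scales. The base point moves, but its subgradient stays under control.

**Lemma 3.2.** *Given $R\ge1$ and $\varepsilon\in(0,1)$, there is $C=C(r,R,\varepsilon)$ with the following property. If $h_{p,t}(u)\le c$ with $\|u\|,|c|\le R$, then some $p'\in\mathcal G$ satisfies $\|p'-p\|\le Ct$ and*
$$\inf_{\|w-u\|\le\varepsilon}h_{p',\tau}(w)<c+\varepsilon\quad\text{for all sufficiently small }\tau>0.$$

**Proof.** Replacing $\varphi$ by $h_{p,t}$, we may assume that $p=(0,0)$, $t=1$ and $\varphi(0)=0$. Put $B:=R+r(R+1)^2$ and $M:=2B/\varepsilon$. Let $K$ be large, depending only on $r,R,\varepsilon$, and put $\mu:=K^{-1/2}$.

Consider the triples $(x,v,\sigma)\in\mathcal G\times(0,1]$ for which $\bar w:=(u-x)/\sigma$ satisfies $\|\bar w-u\|\le1$. They form a complete space under the metric
$$M\|\bar w-\bar w'\|+K^{-1}\big(\|v-v'\|+|\log\sigma-\log\sigma'|\big).$$
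On this space the function
$$E(x,v,\sigma):=\sigma^{-2}\big[\varphi(u)-\varphi(x)-\langle v,u-x\rangle\big]$$
is continuous and at least $-r(R+1)^2$. Apply (E), starting from $(0,0,1)$. Denote the resulting point by $(x,v,\sigma)$ and put $p':=(x,v)$. Then $E(x,v,\sigma)\le c$, $\|\bar w-u\|\le\varepsilon/2$ and $\|p'\|\le\max\{2R+1,BK\}=:C$.

For small $\tau$, let $w_\tau,z_\tau,d_\tau$ be given by Lemma 3.1 for $p'$, $\tau$, $\bar w$ and $K$. The triple $(x+\tau w_\tau,v+\tau z_\tau,\sigma-\tau)$ is admissible, with associated vector $\bar w+\frac{\tau}{\sigma-\tau}(\bar w-w_\tau)$. Passing to this triple changes $E$ by
$$\tfrac\tau\sigma\big(2E(x,v,\sigma)-\langle z_\tau,\bar w\rangle\big)+o(\tau).$$
The distance moved is at most $\frac\tau\sigma\big(Md_\tau+K^{-1}(\|z_\tau\|+1)\big)+o(\tau)$. Minimality and (3.1) therefore give, for small $\tau$,
$$\langle z_\tau,\bar w\rangle\le2c+(M+2)d_\tau+3/K.$$

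On the other hand, $\langle z_\tau,w_\tau\rangle\ge-2r\|w_\tau\|^2$ by (2.1). Adding (3.2) with $w'=\bar w$ yields
$$\langle z_\tau,\bar w\rangle\ge Kd_\tau^2-d_\tau-2r(R+1+d_\tau)^2.$$
For large $K$, these two inequalities imply
$$d_\tau=O(\mu),\qquad\langle z_\tau,\bar w\rangle\le2c+O(\mu),\tag{3.3}$$
with constants depending only on $r,R,\varepsilon$.

Put $N(\tau):=h_{p',\tau}(w_\tau)+Kd_\tau^2$, $\tau':=(1-\mu)\tau$ and $y:=(1-\mu)w_{\tau'}$. Then $\|y-w_\tau\|=O(\mu)$, so the subgradient inequality gives
$$(1-\mu)^2h_{p',\tau'}(w_{\tau'})=h_{p',\tau}(y)\ge h_{p',\tau}(w_\tau)+\langle z_\tau,y-w_\tau\rangle-O(\mu^2).$$
By (3.2) with $w'=y+\mu\bar w$,
$$\langle z_\tau,y-w_\tau\rangle\ge Kd_\tau^2-(1-\mu)^2Kd_{\tau'}^2-\mu\langle z_\tau,\bar w\rangle-O(\mu^2).$$
Combining these estimates with (3.3), we obtain
$$N(\tau)\le(1-\mu)^2N(\tau')+2c\mu+O(\mu^2).$$
Since $N$ is bounded, $\limsup_{\tau\downarrow0}N(\tau)\le c+O(\mu)$. This and (3.3) prove the lemma once $K$ is large enough. ∎

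**Proposition 3.3 (second-order mean value inequality).** *Given $R\ge1$ and $\varepsilon\in(0,1)$, there is $C=C(r,R,\varepsilon)$ with the following property. If $h_{p,t}(u)\le c$ with $\|u\|,|c|\le R$, then there are $p'\in\mathcal G$ and $w\in X$ such that*
$$\|p'-p\|\le Ct,\qquad\|w-u\|\le\varepsilon,\qquad\tfrac12d^2\varphi(p')(w)\le c+\varepsilon.$$

**Proof.** Let $\varepsilon_k:=2^{-k}\varepsilon$ and $c_k:=c+\varepsilon_1+\dots+\varepsilon_k$. Let $C_k$ be the constant of Lemma 3.2 for $R+1$ and $\varepsilon_k$. Start from $(p_0,t_0,u_0):=(p,t,u)$ and $\tau_0:=t$.

Given $h_{p_{k-1},t_{k-1}}(u_{k-1})\le c_{k-1}$, Lemma 3.2 provides $p_k=(x_k,v_k)$ with $\|p_k-p_{k-1}\|\le C_kt_{k-1}$. Choose a small $\tau_k\le\tau_{k-1}/2$, and then $t_k\le\tau_k$ with $C_{k+1}t_k\le2^{-k}\tau_k$. There are $w_k$ and $u_k$ within $\varepsilon_k$ of $u_{k-1}$ such that
$$h_{p_k,\tau_k}(w_k)\le c_k,\qquad h_{p_k,t_k}(u_k)\le c_k.$$

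The points $p_k$ converge to some $p'=(x',v')\in\mathcal G$, with $\|p'-p\|\le(C_1+1)t$ and $\|p'-p_k\|=o(\tau_k)$. The vectors $u_k$ and $w_k$ have a common limit $w$, and $\|w-u\|\le\varepsilon$. Define $w_k'$ by $x'+\tau_kw_k'=x_k+\tau_kw_k$. Then $w_k'\to w$, and (2.1) gives
$$h_{p',\tau_k}(w_k')\le h_{p_k,\tau_k}(w_k)+\tau_k^{-1}\langle v_k-v',w_k'\rangle+r\tau_k^{-2}\|x'-x_k\|^2\le c+\varepsilon+o(1).\qquad∎$$

We can now establish the first characterization.

**Theorem 3.4 (convexity via second subderivatives in Banach spaces).** *Let $X$ be a Banach space, let $\varphi:X\to\overline{\mathbb R}$ be proper, l.s.c. and weakly convex, and let $\kappa\in\mathbb R$. The following are equivalent:*

**(i)** *$\varphi$ is $\kappa$-convex.*

**(ii)** *$d^2\varphi(p)(w)\ge\kappa\|w\|^2$ for all $p\in\mathcal G$ and $w\in X$.*

**Proof.** The implication [(i)$\Rightarrow$(ii)] follows from (2.1).

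Assume (ii). Proposition 3.3 excludes $h_{p,1}(u)<\frac\kappa2\|u\|^2$, so (2.1) holds with this $\kappa$ for all $(x,v)\in\mathcal G$. Let $a,b\in\operatorname{dom}\varphi$ and $m:=(1-\lambda)a+\lambda b$, which lies in $\operatorname{dom}\varphi$. Fix $p=(x_0,v_0)\in\mathcal G$ and apply Lemma 3.1 with $t=1$, $u=m-x_0$ and $K\to\infty$. This gives $(x_K,v_K)\in\mathcal G$ with $x_K\to m$ and $\liminf\langle v_K,m-x_K\rangle\ge0$. By (2.1),
$$(1-\lambda)\varphi(a)+\lambda\varphi(b)\ge\varphi(x_K)+\langle v_K,m-x_K\rangle+\tfrac\kappa2\big[(1-\lambda)\|a-x_K\|^2+\lambda\|b-x_K\|^2\big].$$
Taking the lower limit proves (i). ∎

For graphical derivatives we must also make the dual difference quotients converge. In finite dimensions, subgradients of second subderivatives serve this purpose; see [3] and [18, Chapter 13]. We instead use a lower envelope over many base points. The idea of gaining rigidity from nearly extremal derivatives is familiar from differentiability theory [17].

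For a nonempty, relatively open set $U\subset\mathcal G$, let $H_U$ be the l.s.c. hull of
$$w\mapsto\inf_{p\in U}\tfrac12d^2\varphi(p)(w).$$
This function is positively homogeneous of degree 2, with $H_U\ge-r\|\cdot\|^2$ and $H_U(0)=0$. It increases when $U$ shrinks.

**Lemma 3.5.** *Let $X$ be Asplund, $z\in\widehat\partial H_U(w)$ and $\varepsilon\in(0,1)$. Then there are $p\in U$ and $t\in(0,\varepsilon)$ such that:*

**(a)** *$\operatorname{gph}\partial h_{p,t}$ contains a point within $\varepsilon$ of $(w,z)$.*

**(b)** *For every relatively open $U'$ with $p\in U'\subset U$, the set $\operatorname{gph}\widehat\partial H_{U'}$ contains a point within $\varepsilon$ of $(w,z)$.*

**Proof.** Put $L(y):=H_U(w)+\langle z,y-w\rangle-\frac\varepsilon4\|y-w\|$. Choose $\rho\in(0,\varepsilon)$ such that $H_U\ge L$ on the closed ball $\mathbb B_{2\rho}(w)$, and let $\eta:=\varepsilon\rho/32$.

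Suppose that an l.s.c. function $\psi$ satisfies
$$\psi\ge L-\eta\ \text{ on }\mathbb B_\rho(w),\qquad\psi(u)<L(u)+\eta\ \text{ for some }u\text{ with }\|u-w\|<\rho/4.\tag{3.4}$$
Apply (E) to $\psi-L$ on $\mathbb B_\rho(w)$ with the metric $\frac\varepsilon4\|\cdot\|$. The resulting point lies within $\rho/2$ of $w$. By (F), $\operatorname{gph}\widehat\partial\psi$ then contains a point within $\varepsilon$ of $(w,z)$. It thus suffices to verify (3.4) for $H_{U'}$ and for $h_{p,t}$.

By the definition of $H_U$, there are $p\in U$ and $u$ with $\|u-w\|<\rho/4$ and $\frac12d^2\varphi(p)(u)<L(u)+\eta$. Hence $H_{U'}$ satisfies (3.4). Also, $h_{p,t}$ satisfies the second condition in (3.4) for arbitrarily small $t$.

To check the first condition, suppose that $h_{p,t}(y)<L(y)-\eta$ for some $y\in\mathbb B_\rho(w)$. Apply Proposition 3.3 with a fixed tolerance $\varepsilon'\le\rho$ such that $(\|z\|+2)\varepsilon'<\eta$. Its constant $C$ is independent of $t$ and $y$. For small $t$ we obtain $p'\in U$ and $y'\in\mathbb B_{2\rho}(w)$ with $\frac12d^2\varphi(p')(y')<L(y')$, contradicting $H_U\ge L$. So the first condition holds for all small $t$. ∎

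**Theorem 3.6 (convexity via subgradient graphical derivatives in Asplund spaces).** *Let $X$ be an Asplund space, let $\varphi:X\to\overline{\mathbb R}$ be proper, l.s.c. and weakly convex, and let $\kappa\in\mathbb R$. The following are equivalent:*

**(i)** *$\varphi$ is $\kappa$-convex.*

**(ii)** *$\langle z,w\rangle\ge\kappa\|w\|^2$ for all $p\in\mathcal G$, $w\in X$ and $z\in(D\partial\varphi)(p)(w)$.*

**Proof.** Under (i), inequality (2.1) gives $\langle v'-v,x'-x\rangle\ge\kappa\|x'-x\|^2$ on $\mathcal G$, which implies (ii).

Suppose that (i) fails, and put $U_0:=\mathcal G$. By Theorem 3.4 and (F), there are $w_0$ and $z_0\in\widehat\partial H_{U_0}(w_0)$ with $2H_{U_0}(w_0)<\kappa\|w_0\|^2$. Homogeneity gives
$$\langle z_0,w_0\rangle=2H_{U_0}(w_0)<\kappa\|w_0\|^2.$$

Fix $\varepsilon\in(0,1)$ and let $\varepsilon_k:=2^{-k}\varepsilon$. Given $z_{k-1}\in\widehat\partial H_{U_{k-1}}(w_{k-1})$, Lemma 3.5 yields $p_k\in U_{k-1}$, $t_k<\varepsilon_k$ and $\zeta_k\in X\times X^*$ such that
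$$p_k+t_k\zeta_k\in\mathcal G,\qquad\|\zeta_k-(w_{k-1},z_{k-1})\|\le\varepsilon_k.$$
Let $U_k:=\{q\in U_{k-1}\mid\|q-p_k\|<\varepsilon_kt_k\}$. Part (b) of the lemma gives $(w_k,z_k)\in\operatorname{gph}\widehat\partial H_{U_k}$ within $\varepsilon_k$ of $(w_{k-1},z_{k-1})$, so the construction continues.

The points $p_k$ converge to some $p\in\mathcal G$ with $\|p-p_k\|\le\varepsilon_kt_k$. The vectors $\zeta_k$ converge to some $(w,z)$ within $\varepsilon$ of $(w_0,z_0)$. Hence $t_k^{-1}(p_k+t_k\zeta_k-p)\to(w,z)$, which means that $z\in(D\partial\varphi)(p)(w)$. For small $\varepsilon$ this violates (ii). ∎

## 4. Failure of the Graphical Derivative Test in Spaces Containing $\ell^1$

Let $\mathcal T$ be the tree of finite sequences of positive integers. Write $\nu i$, $i\in\mathbb N$, for the children of a node $\nu$. Let $Y:=\ell^1(\mathcal T)$, with unit vectors $e_\nu$, and give $Z:=\mathbb R\times Y$ the sum norm. We write $x=(x_0,x_Y)$ for vectors and $v=(v_0,v_Y)$ for functionals. For $\alpha\in(0,1)$, put
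$$b_\alpha(h,h'):=\alpha|h_0||h_0'|+|h_0|\|h_Y'\|+\|h_Y\||h_0'|+\|h_Y\|\|h_Y'\|.$$

The counterexample is a sum of the following building blocks. The small coefficient $\alpha$ in $b_\alpha$ allows infinitely many of them to share the variable $x_0$.

**Proposition 4.1 (building block).** *There are absolute constants $C,c_0>0$ such that, for every sufficiently small $\alpha$, some $\alpha$-Lipschitz function $f:Z\to[-\alpha,\alpha]$ has the following properties.*

**(a)** *For all $x,x'\in Z$ and $\lambda\in(0,1)$,*
$$f((1-\lambda)x+\lambda x')\le(1-\lambda)f(x)+\lambda f(x')+C\lambda(1-\lambda)b_\alpha(x'-x,x'-x).$$

**(b)** *Let $v\in\partial f(x)$ and $v+t_nz^n\in\partial f(x+t_nw^n)$, where $t_n\downarrow0$ and $w^n\to w$. Suppose that*
$$\|x\|\le1/\alpha,\qquad|w_0|=1,\qquad\|w_Y\|\le c_0,\qquad|z_0^n|\le1/\alpha.$$
*Then $z_Y^n$ does not converge in norm to a functional of norm at most $c_0$.*

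The construction adds oscillations at finer and finer scales. Each one contributes $\alpha\sigma$ to the mixed second derivative and only $\alpha^2\sigma$ to the second derivative in $x_0$, where $|\sigma|\le1$. Its curvature in $Y$ is offset by a corrector acting on coordinates where $x$ is nearly zero. Such coordinates always exist, which is also the source of the roughness of the $\ell^1$ norm [12]. Either the mixed derivative reaches order one, or the process never stops and oscillates at every scale.

**Proof.** Put $\varepsilon:=\alpha^3$. The constants in $C$ and $O(\cdot)$ are absolute. "Smooth" means $C^\infty$ with bounded derivatives of each positive order, and $\|g\|_{C^1}:=\sup|g|+\sup\|\nabla g\|$. We write $\Delta g:=g(x')-g(x)$. For bounded smooth $a$, the product rule gives a constant $C_a$ such that
$$\|\Delta\nabla(ag)-a(x)\Delta\nabla g\|\le C_a\|g\|_{C^1}\|x'-x\|.\tag{4.1}$$

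**Step 1: oscillations and correctors.** Let $u_\nu(x)$ be the sum of the coordinates of $x_Y$ over $\nu$ and all its descendants. Put $\rho_\nu(x):=\alpha x_0+u_\nu(x)$.

For $\lambda\in(0,1)$, let $\phi_\lambda$ be the periodic function with $\phi_\lambda(0)=0$ and $\phi_\lambda'=\operatorname{dist}(\cdot,2\lambda\mathbb Z)-\lambda/2$. Let $\psi$ be its mollification by a smooth probability kernel supported in $[-\mu,\mu]$. Both functions have $C^1$ norm at most $\lambda$. Moreover, $|\psi''|\le1$, $\|\psi-\phi_\lambda\|_{C^1}\le2\mu$, and
$$|\psi''(\xi)|<1,\quad8\mu\le|\zeta|\le\lambda\quad\Longrightarrow\quad|\psi'(\xi+\zeta)-\psi'(\xi)|\ge|\zeta|/2.\tag{4.2}$$
Indeed, such a $\xi$ lies within $\mu$ of $\lambda\mathbb Z$, so the increment has size at least $|\zeta|-4\mu$.

Fix a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For a node $\nu$ and $\eta\in(0,1)$, define
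$$S_\nu:=\sum_i\tfrac12u_{\nu i}^2\,\omega\Big(\frac{u_{\nu i}}{2\eta}\Big),\qquad R_\nu:=S_\nu\,\omega\Big(\frac{S_\nu}{2\sqrt\eta}\Big).$$
Since $\sum_i|u_{\nu i}(x)|\le\|x_Y\|$, these functions are smooth and satisfy
$$0\le S_\nu(x)\le2\eta\|x\|,\qquad\|\nabla S_\nu\|\le C\eta,\qquad\|R_\nu\|_{C^1}\le C\sqrt\eta.$$
Differentiating twice gives
$$\nabla^2R_\nu(x)=\sum_ic_i(x)\,u_{\nu i}\otimes u_{\nu i}+O(\eta),\qquad|c_i(x)|\le C,\tag{4.3}$$
where $c_i(x)=1$ whenever $|u_{\nu i}(x)|<2\eta$ and $S_\nu(x)<2\sqrt\eta$.

**Step 2: recursive choices.** The *successors* of a node are its first child and, except for the root, its next sibling. Every $\tau\ne\emptyset$ is a successor of exactly one node $\tau^-$. Let $|\tau|$ be the sum of the entries of $\tau$, so that $|\tau|=|\tau^-|+1$.

At the root, set $\chi_\emptyset:=1$, $\Sigma_\emptyset:=0$, $\gamma_\emptyset=\lambda_\emptyset=\eta_\emptyset:=\varepsilon$ and $g_\emptyset:=\phi_\varepsilon\circ\rho_\emptyset$. The functions $S_\nu$ and $R_\nu$ are always formed with $\eta=\eta_\nu$. We proceed by induction on $|\tau|$. If $\tau$ is a child of $\nu$, put
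$$q_\tau:=(u_\tau/\eta_\nu)^2+S_\nu^2/\eta_\nu+(\alpha\Sigma_\nu)^2,\qquad\chi_\tau:=\chi_\nu\,\omega(q_\tau),\qquad\theta_\tau:=\omega(2q_\tau).$$

Choose $\delta_\tau\in(0,1]$ with $\delta_\tau\sup\|\nabla\theta_\tau\|\le\varepsilon$, and define the *switches*
$$A_{\tau,j}(x):=\gamma_\tau\big[(-1)^j(2\theta_\tau(x)-1)-(x_0/\delta_\tau-j)^2\big],\qquad j\in\mathbb Z.$$
Here $\gamma_\tau>0$ is taken so small that
$$J_\tau:=2\gamma_\tau/\delta_\tau\le\varepsilon\gamma_{\tau^-}/4,\qquad\|\nabla^2A_{\tau,j}\|\le2^{-|\tau|}\varepsilon.\tag{4.4}$$
The term of $A_{\tau,j}$ containing $\theta_\tau$ is then $\varepsilon J_\tau$-Lipschitz, and $\gamma_\tau\le J_\tau/2$.

Given $\lambda_\tau\le\lambda_\nu/2$, let $\psi_\tau$ be the mollification of $\phi_{\lambda_\nu}$ with $\mu=\lambda_\tau/32$. Put
$$\sigma_\tau:=\chi_\nu\,\psi_\tau''(\rho_\nu),\qquad\Sigma_\tau:=\Sigma_\nu+\sigma_\tau,$$
$$g_\tau:=\chi_\tau\,\phi_{\lambda_\tau}(\rho_\tau)+\chi_\nu\,(\psi_\tau-\phi_{\lambda_\nu})(\rho_\nu)-\sigma_\tau R_\tau.$$
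Choose first $\lambda_\tau$ and then $\eta_\tau$ so small that
$$\|g_\tau\|_{C^1}\le\varepsilon\gamma_\tau,\qquad C_{\chi_\tau}\lambda_\tau+C_{\sigma_\tau}\sqrt{\eta_\tau}+\eta_\tau\le2^{-|\tau|}\varepsilon.\tag{4.5}$$

**Step 3: estimates along a branch.** Let $\emptyset=\nu_0,\nu_1,\dots,\nu_k$ be successive children, and abbreviate the subscript $\nu_l$ to $l$. Then
$$G_k:=\sum_{l=0}^kg_l=\sum_{l=1}^k\big[\chi_{l-1}\psi_l(\rho_{l-1})-\sigma_lR_l\big]+\chi_k\phi_{\lambda_k}(\rho_k).$$
By (4.1) and (4.5),
$$\begin{aligned}\Delta\nabla G_k={}&\sum_{l=1}^k\big[\chi_{l-1}(x)\,\Delta(\psi_l'\circ\rho_{l-1})\,\rho_{l-1}-\sigma_l(x)\,\Delta\nabla R_l\big]\\&+\chi_k(x)\,\Delta(\phi_{\lambda_k}'\circ\rho_k)\,\rho_k+O(\varepsilon\|x'-x\|).\end{aligned}\tag{4.6}$$
In particular, the smooth function $G_k-\chi_k\phi_{\lambda_k}(\rho_k)$ has Hessian
$$\sum_{l=1}^k\sigma_l\big[\rho_{l-1}\otimes\rho_{l-1}-\nabla^2R_l\big]+O(\varepsilon).\tag{4.7}$$

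We claim that this bilinear form is bounded in absolute value by $Cb_\alpha$. Fix $x$, and let $m\le k$ be the largest index with $\chi_m(x)>0$. The terms with $l>m+1$ vanish, and those with $l=m,m+1$ are individually bounded by $Cb_\alpha$.

For $l\le m-1$ we have $q_{l+1}(x)<2$. Hence $\alpha|\Sigma_l(x)|<2$, and the coefficient of $u_{l+1}\otimes u_{l+1}$ in (4.3) is $1$. Up to $O(\varepsilon)$, the terms with $l\le m-1$ therefore split into four sums.

- The coefficient of $h_0h_0'$ is $\alpha^2\sum\sigma_l$, of size at most $2\alpha$.
- The mixed terms involve $\alpha\sum\sigma_lu_{l-1}$. This functional has norm at most $2$, because its values on the vectors $e_\nu$ are numbers $\alpha\Sigma_l(x)$.
- The form $\sum\sigma_l(u_{l-1}\otimes u_{l-1}-u_{l+1}\otimes u_{l+1})$ has norm at most $4$ on $Y$, because $\sum_l|u_{l-1}(h)-u_{l+1}(h)|\le2\|h_Y\|$.
- The remaining terms are bounded multiples of $u_\tau\otimes u_\tau$, where $\tau$ is a sibling of some $\nu_{l+1}$. These functionals have disjoint supports, so the sum has norm at most $C$ on $Y$.

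This proves the claim. Since $\phi_{\lambda_k}'$ is $1$-Lipschitz, we conclude that
$$|\langle\Delta\nabla G_k,h\rangle|\le Cb_\alpha(x'-x,h)\quad\text{for all }x,x',h\in Z.\tag{4.8}$$

**Step 4: definition of $f$.** A *run* is a sequence $\pi=(j_1,j_2,\dots)$ of integers. It visits nodes $\tau_1=(1),\tau_2,\dots$ as follows. If $j_i$ is even, $\tau_i$ is *accepted* and $\tau_{i+1}$ is its first child. If $j_i$ is odd, $\tau_i$ is *rejected* and $\tau_{i+1}$ is its next sibling. The root and the accepted nodes form a finite or infinite branch. Define
$$f_{\pi,N}:=g_\emptyset+\sum_{i\le N}A_{\tau_i,j_i}+\sum_{i\le N,\ j_i\text{ even}}g_{\tau_i},\qquad f:=\lim_{N\to\infty}\sup_\pi f_{\pi,N}.$$
By (4.4) and (4.5), the limit is uniform. Every $f_{\pi,N}$ satisfies (4.8) with a common constant, and hence satisfies (a). So does $f$.

Let $V_\tau$ be the analogous limit formed from the terms of runs that start at $\tau$. Then $f=g_\emptyset+V_{(1)}$ and
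$$V_\tau=\max_{j\in\mathbb Z}(A_{\tau,j}+W_{\tau,j}).\tag{4.9}$$
Here $W_{\tau,j}=g_\tau+V_{\tau1}$ for even $j$, and $W_{\tau,j}=V_{\tau^+}$ for odd $j$, where $\tau^+$ is the next sibling of $\tau$.

Comparing indices of equal parity shows that a maximizer in (4.9) satisfies $|x_0/\delta_\tau-j|\le1$. Induction on the number of terms, using (4.4) and (4.5), gives
$$|V_\tau|\le3\gamma_\tau,\quad\operatorname{Lip}V_\tau\le2J_\tau,\quad|W_{\tau,j}|\le2\varepsilon\gamma_\tau,\quad\operatorname{Lip}W_{\tau,j}\le\varepsilon J_\tau.$$
Thus $|f|\le\alpha$ and $\operatorname{Lip}f\le\alpha$. It also follows that every maximizer is odd when $\theta_\tau(x)=0$ and even when $\theta_\tau(x)=1$.

Call a run *active at $x$* if each $j_i$ attains the maximum in (4.9) for $\tau_i$ at $x$. Along such a run,
$$\chi_\tau(x)=1\ \text{ for accepted }\tau,\qquad q_\tau(x)>1/2\ \text{ for rejected }\tau.\tag{4.10}$$

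Put $v^\pi(x):=\lim_N\nabla f_{\pi,N}(x)$. This limit exists wherever $\pi$ is active, and its $Y$-component exists everywhere. In both cases, the terms following the switch at $\tau$, including $g_\tau$, contribute at most $\varepsilon J_\tau$ in norm. Repeated use of the maximum and sum rules [6] in (4.9) shows that
$$\partial f(x)\subset\overline{\operatorname{co}}^{\,w^*}\{v^\pi(x)\mid\pi\text{ is active at }x\}.\tag{4.11}$$

**Step 5: reduction to one run.** Suppose that (b) fails, so that $z_Y^n\to z_Y$ with $\|z_Y\|\le c_0$. Assume $w_0=1$, and let $\pi$ be the active run at $x$ that always takes the largest maximizer. The case $w_0=-1$ is symmetric, with the smallest maximizer.

Let $x':=x+t_nw^n$. We take $c_0\le1/2$, so that $\|x'-x\|\le2(x_0'-x_0)$ for large $n$. We claim that
$$\|v_Y'-v_Y^\pi(x')\|\le8\varepsilon\big(v_0'-v_0^\pi(x)+C\|x'-x\|\big)\quad\text{for all }v'\in\partial f(x'),\tag{4.12}$$
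$$\|v_Y-v_Y^\pi(x)\|\le8\varepsilon\big(v_0^\pi(x)-v_0\big)\quad\text{for all }v\in\partial f(x).\tag{4.13}$$
Both inequalities define weak* closed convex sets. By (4.11), it suffices to check them on active runs.

Let $v'=v^{\pi'}(x')$, where $\pi'$ is active at $x'$. If $\pi'=\pi$, then (4.12) follows from (4.8) for $f_{\pi,N}$. Otherwise, let $\tau$ be the first node at which the runs differ, with indices $j$ in $\pi$ and $j'$ in $\pi'$. The function
$$(A_{\tau,j'}+W_{\tau,j'})-(A_{\tau,j}+W_{\tau,j})$$
is nonpositive at $x$ and nonnegative at $x'$. It is the sum of $J_\tau(j'-j)x_0$ and a $4\varepsilon J_\tau$-Lipschitz function. Hence $j'>j$. Applying (4.8) to the common terms together with $A_{\tau,j}$, we get
$$v_0'-v_0^\pi(x)+C\|x'-x\|\ge(1-4\varepsilon)J_\tau,\qquad\|v_Y'-v_Y^\pi(x')\|\le4\varepsilon J_\tau.$$
This proves (4.12). Any other run active at $x$ first differs from $\pi$ by a smaller index, so the same estimates give (4.13).

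Put $\hat z^n:=t_n^{-1}\big(v_Y^\pi(x+t_nw^n)-v_Y^\pi(x)\big)$. Adding (4.12) and (4.13) yields
$$\|z_Y^n-\hat z^n\|\le8\varepsilon(|z_0^n|+C)=O(\alpha^2).\tag{4.14}$$
By (4.4), the switches contribute only $O(\varepsilon)$ to $\hat z^n$.

**Step 6: the contradiction.** Let $\nu_0,\nu_1,\dots$ be the branch accepted by $\pi$.

*Case 1: the branch ends at $\nu_k$.* All children $\tau$ of $\nu_k$ are rejected, and $u_\tau(x)\to0$ along them. Also, $S_k(x)^2/\eta_k\le4\varepsilon\|x\|^2\le4\alpha$. Hence (4.10) forces $\alpha|\Sigma_k(x)|\ge1/2$.

The form (4.7), evaluated at $(w,e_{\nu_k})$, equals $\alpha\Sigma_k(x)+O(c_0)+O(\varepsilon)$. The last term of $G_k$ contributes $O(\alpha+c_0)$ to $\langle\hat z^n,e_{\nu_k}\rangle$ for large $n$. By (4.14),
$$\|z_Y\|\ge\tfrac12-C(c_0+\alpha).$$
This exceeds $c_0$ when $c_0$ and $\alpha$ are small, a contradiction.

*Case 2: the branch is infinite.* Let $d_k:=e_{\nu_k}-e_{\nu_{k-1}}$. Then $u_k(d_k)=1$, and $u_\tau(d_k)=0$ for every other node $\tau$. Put
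$$m_{n,k}:=t_n^{-1}\big[\psi_{k+1}'\big(\rho_k(x)+t_n\rho_k(w^n)\big)-\psi_{k+1}'\big(\rho_k(x)\big)\big].$$
Evaluate (4.6) on $d_k$, letting the length of the branch there tend to infinity. By (4.3) and (4.10),
$$\langle\hat z^n,d_k\rangle=m_{n,k}+O(|u_k(w^n)|)+O(\varepsilon).$$
Since $u_k(w)\to0$ and $w^n\to w$, we have $|u_k(w^n)|\le\alpha^2$ whenever $n$ and $k$ are both large. For all such $n$ and $k$, (4.14) gives
$$\rho_k(w^n)=\alpha+O(\alpha^2),\qquad m_{n,k}=\langle z_Y,d_k\rangle+O(\alpha^2).$$

For fixed $n$, we have $|m_{n,k}|\le2\lambda_k/t_n\to0$ as $k\to\infty$. Thus $\langle z_Y,d_k\rangle=O(\alpha^2)$ for large $k$, and there are $n_0,k_0$ such that
$$m_{n,k}=O(\alpha^2)\quad\text{for all }n\ge n_0,\ k\ge k_0.\tag{4.15}$$
Letting $n\to\infty$ gives $\psi_{k+1}''(\rho_k(x))=O(\alpha)$, so (4.2) applies for every $k\ge k_0$. For large $n$, choose $k\ge k_0$ with $\lambda_{k+1}\le2\alpha t_n\le\lambda_k$. Then (4.2), with $\zeta=t_n\rho_k(w^n)$, gives $|m_{n,k}|\ge\alpha/4$. This contradicts (4.15) for small $\alpha$. ∎

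We now assemble the blocks.

**Theorem 4.2 (a subdifferential with only vertical tangents).** *There is a bounded, Lipschitz, weakly convex, nonconvex function $\varphi:\ell^1\to\mathbb R$ such that*
$$(D\partial\varphi)(x,v)(w)=\emptyset\quad\text{for all }(x,v)\in\operatorname{gph}\partial\varphi\text{ and all }w\ne0.$$

**Proof.** Let $f_j$ be given by Proposition 4.1 for $\alpha_j:=2^{-j}\alpha_0$, with $\alpha_0$ small. Choose pairwise disjoint infinite sets $I_{m,j,\nu}\subset\mathbb N$ for $m,j\in\mathbb N$ and $\nu\in\mathcal T$. Define $\Lambda_{m,j}:\ell^1\to Y$ by $(\Lambda_{m,j}x)_\nu:=\sum_{i\in I_{m,j,\nu}}x_i$, and put
$$\varphi(x):=\sum_{m,j}2^{-m}f_j(x_m,\Lambda_{m,j}x).$$
This function is bounded and Lipschitz. It is weakly convex by (a), because $\sum_j\alpha_j<\infty$ and $\sum_j\|\Lambda_{m,j}h\|\le\|h\|$.

Every $v\in\partial\varphi(x)$ has the form
$$v=\sum_{m,j}2^{-m}\Big(v_0^{m,j}e_m^*+\sum_\nu v_\nu^{m,j}\mathbf 1_{I_{m,j,\nu}}\Big),\qquad v^{m,j}\in\partial f_j(x_m,\Lambda_{m,j}x),\tag{4.16}$$
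where $e_m^*$ are the coordinate functionals. Indeed, these sums form a weak* compact convex set whose support function dominates the Clarke directional derivative of $\varphi$. The terms in $e_m^*$ add up to a null sequence. Hence $2^{-m}v_\nu^{m,j}$ is the limit of the coordinates of $v$ along $I_{m,j,\nu}$. For fixed $m$, both $(v_Y^{m,j})_j\in\ell^\infty(Y^*)$ and $\sum_jv_0^{m,j}$ therefore depend linearly and boundedly on $v$.

Suppose that $v+t_nz^n\in\partial\varphi(x+t_nw^n)$, where $t_n\downarrow0$, $z^n\to z$ and $w^n\to w\ne0$. After rescaling, $|w_m|=1$ for some $m$. Fix this $m$, and let $z^{n,j}$ be the difference quotients of the corresponding components in (4.16).

As $n\to\infty$, the functionals $z_Y^{n,j}$ converge uniformly in $j$ to some $z_Y^j$. Since $\|z_Y^{n,j}\|\le2\alpha_j/t_n$, it follows that $\|z_Y^j\|\to0$ as $j\to\infty$.

Property (a) also gives
$$w_m^nz_0^{n,j}\ge-\|z_Y^{n,j}\|\,\|\Lambda_{m,j}w^n\|-2Cb_{\alpha_j}(h,h),\qquad h:=(w_m^n,\Lambda_{m,j}w^n).$$
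The sums over $j$ of these lower bounds are bounded in $n$, and so is $\sum_jz_0^{n,j}$. Hence $z_0^{n,j}$ is bounded uniformly in $j$ and large $n$.

Finally, $\Lambda_{m,j}w\to0$ and $\alpha_j\to0$ as $j\to\infty$. For large $j$, this contradicts property (b) of $f_j$. So the graphical derivative is empty in all nonzero directions. In particular, $\varphi$ is not constant. Being bounded, it is not convex. ∎

We say that *the graphical derivative test is valid in $X$* if every proper, l.s.c., weakly convex function on $X$ satisfying Theorem 3.6(ii) with $\kappa=0$ is convex.

**Corollary 4.3 (spaces containing $\ell^1$).** *If $X$ has a closed subspace $X_0$ isomorphic to $\ell^1$, then the graphical derivative test is not valid in $X$.*

**Proof.** Transfer the function of Theorem 4.2 to $X_0$ and extend it by $+\infty$. The extension is proper, l.s.c., weakly convex and nonconvex. Its subgradients restrict to subgradients on $X_0$, so its graphical derivative is again empty in all nonzero directions. ∎

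**Corollary 4.4 (Banach lattices).** *For a Banach lattice $X$, the following are equivalent:*

**(i)** *The graphical derivative test is valid in $X$.*

**(ii)** *$X$ contains no isomorphic copy of $\ell^1$.*

**(iii)** *$X$ is Asplund.*

**Proof.** Corollary 4.3 gives [(i)$\Rightarrow$(ii)], and Theorem 3.6 gives [(iii)$\Rightarrow$(i)]. By a theorem of Lotz, the dual of a Banach lattice containing no copy of $\ell^1$ has the Radon–Nikodým property. This property of $X^*$ is equivalent to (iii). See [7] for both facts. ∎

## 5. Discussions and Examples

The graphical derivative test is thus valid in $c_0$ and in $L^p[0,1]$ for $1<p<\infty$. It fails in $L^1[0,1]$, $L^\infty[0,1]$ and $C[0,1]$.

In $\mathbb R^n$, it suffices to apply either test at points of twice epi-differentiability [15], that is, where $h_{p,t}$ epi-converges as $t\downarrow0$. The first example shows that Theorems 3.4 and 3.6 admit no such refinement.

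**Example 5.1 (no points of twice epi-differentiability).** Let $\Gamma$ be uncountable, and let $\theta(\xi):=\xi^2\sin\log|\xi|$ with $\theta(0):=0$. On $\ell^2(\Gamma)$, put $\varphi(x):=\sum_\gamma\theta(x_\gamma)$; compare the nonseparable example in [1]. This function is nonconvex and has a Lipschitz gradient. The functions $h_{p,t}$ are equi-Lipschitz on bounded sets, so epi-convergence would imply pointwise convergence. But every $x$ has a coordinate $x_\gamma=0$, and then $h_{p,t}(e_\gamma)=\sin\log t$. The restricted tests are therefore vacuous, while the full tests detect the nonconvexity.

The second example shows why the base point must be allowed to move in Section 3.

**Example 5.2 (negative curvature that is invisible at the base point).** Let $\theta$ be a compactly supported smooth function with $\theta(\xi)=\xi^2$ near $0$ and $\theta(1)=-1$. On $\ell^2$, put $\varphi(x):=\sum_ii^{-2}\theta(ix_i)$, which has a Lipschitz gradient. At $p=(0,0)$, dominated convergence gives
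$$d^2\varphi(p)(w)=2\|w\|^2,\qquad(D\partial\varphi)(p)(w)=\{2w\}.$$
Nevertheless, $h_{p,1/i}(e_i)=-1$ for every $i$, and the origin is not even a local minimizer.

## 6. Conclusion

The two tests of [15] agree in finite dimensions, and they still agree in all Asplund spaces. They separate in every space containing $\ell^1$. There, second subderivatives continue to characterize convexity, while the subgradient graphical derivative can be empty in all nonzero directions.

We have not decided whether the graphical derivative test is valid in non-Asplund spaces containing no copy of $\ell^1$, such as the James tree space. The corresponding classification for second-order subdifferentials is another natural problem.
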